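\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\hN}{\mathsf N}
\newcommand{\hS}{\mathsf S}
\newcommand{\hE}{\mathsf E}
\newcommand{\hW}{\mathsf W}
\newcommand{\PF}{\mathsf{PF}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Strong Rectangular Nets and\\ Planar $\ell_1$ Peer Selection below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strong peer selection, a committee is drawn from the voters and must withstand a challenger who may stand anywhere in the policy space. De Azevedo and Hennebelle proved that, in the plane under the $\ell_1$ or $\ell_\infty$ norm, three voters can always hold the challenger to half of the electorate. They deduced this from a theorem on strong $\varepsilon$-nets for axis-parallel rectangles, and conjectured that the threshold $1/2$ in that theorem is optimal.

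We disprove the conjecture. Every finite planar set has a subset of at most three points that meets all axis-parallel rectangles holding more than $49/100$ of the set. For two points we determine the optimal threshold. It is $4/7$, and the previous upper bound was $5/8$. Hence, in the plane under either norm, three voters can hold every challenger to $49\%$ of the electorate, and two voters can hold every challenger to $4/7$. An election with eleven voters shows that two voters cannot always deny a freely placed challenger a majority.
\end{abstract}

\section{Introduction}

A group that appoints a committee would like the appointment to survive a challenge: no majority should be able to agree on one person whom they prefer to everybody on the committee. Condorcet's paradox shows that a committee of one cannot always offer this protection. Larger committees that do offer it are called \emph{Condorcet-winning sets}~\cite{ELS}. Two quantities describe such a guarantee, namely the size of the committee and the share of voters that the best challenger attracts.

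Committees are often recruited from the people who elect them, a setting known as \emph{peer selection}. We consider it in the planar spatial model, where each voter is a point and likes nearer points better. De Azevedo and Hennebelle~\cite{AH} introduced \emph{strong peer selection}, in which the committee still consists of voters but the challenger is any point of the plane. Their main theorem says that, under the $\ell_1$ and $\ell_\infty$ norms, three voters can hold the challenger's share to $1/2$.

The reason is geometric. Under the $\ell_1$ norm, the supporters of a challenger fit in an axis-parallel rectangle that contains no committee member. It is therefore enough to find a few voters who meet every rectangle with many voters, that is, a small \emph{strong rectangular net}. Let $\varsigma_k$ be the least fraction such that, in every finite planar set, some $k$ or fewer of the points meet all rectangles holding more than this fraction of the set. It is shown in~\cite{AH} that $6/13\le\varsigma_3\le 1/2$, and conjectured there that $\varsigma_3=1/2$.

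One half is a natural barrier. All rectangles with more than half of the points contain the coordinate-wise median, and the proof in~\cite{AH} is built around that common point. Below one half, the rectangles to be met can be disjoint. We show that three points suffice nevertheless.

\subsection{Our Results}

\noindent\textbf{Three points suffice below one half.}
Our main result is $\varsigma_3\le 49/100$; see Theorem~\ref{thm:three}. This refutes the conjecture above. It also gives $\varsigma_4<1/2$, which was expected but left open in~\cite{AH}. We do not determine $\varsigma_3$ exactly.

\head{The exact threshold for two points.}
We prove $\varsigma_2=4/7$; see Theorem~\ref{thm:two}. The lower bound comes from~\cite{AH}. The upper bound is new and replaces the bound $5/8$ of Ashok, Azmi, and Govindarajan~\cite{AAG}.

\head{Planar peer selection under the $\ell_1$ and $\ell_\infty$ norms.}
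Under these norms, some committee of at most three voters concedes at most $49\%$ of the voters to any challenger in the plane; see Theorem~\ref{thm:peers}. The earlier guarantee allowed a tie, whereas this one gives a fixed margin. With two voters, the worst-case share of a freely placed challenger lies between $6/11$ and $4/7$; see Proposition~\ref{prop:lower}. Thus three is exactly the committee size needed for strong peer selection under these norms.

\medskip
Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:nets} presents the bounds on nets, and Section~\ref{sec:peers} applies them to elections. The complete proofs of the two theorems on nets are in Appendix~\ref{apx}.

\subsection{Related work}

Condorcet-winning sets were defined by Elkind, Lang, and Saffidine~\cite{ELS}. For arbitrary rankings, size six is enough by Charikar et al.~\cite{CLRVW}, and size five by Song, Nguyen, and Lin~\cite{SNL}. Lassota, Vetta, and von Stengel~\cite{LVS} obtained size four in the $\ell_1$ and $\ell_\infty$ planes. These results let the committee and the challenger choose from the same candidates, so they do not cover strong peer selection.

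Strong $\varepsilon$-nets go back to Haussler and Welzl~\cite{HW}. For rectangles, their optimal size has order $\varepsilon^{-1}\log\log\varepsilon^{-1}$~\cite{AES,PT}. The constants $\varsigma_k$ were first studied in~\cite{AAG}, where it is proved that $\varsigma_1=3/4$, $\varsigma_2\le5/8$, $\varsigma_3\le9/16$, $\varsigma_4\le1/2$, and $\varsigma_5\le15/32$. The work closest to ours is~\cite{AH}. From it we take the reduction from peer selection to nets and the fourteen-point example for $\varsigma_2$. Our tool for selecting points, Lemma~\ref{lem:margin}, combines the strong centerpoint argument of~\cite{AAG} with the split points of~\cite{AAG,AH}.

Weak nets for convex sets, whose points need not come from the input, have their own thresholds. In the plane these are $4/7$ for two points, by Mustafa and Ray~\cite{MR}, and $1/2$ for three points, by He~\cite{He}. The latter result gives Condorcet-winning sets of size three in the Euclidean plane. Neither result provides input points, which we need.

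\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Peer selection.}
Fix a norm on $\mathbb R^2$ and a nonempty finite set $V$ of voters. A \emph{committee} is a nonempty set $Q\subseteq V$. A point $c$ \emph{captures} a voter $v$ if $\|v-c\|<\|v-q\|$ for all $q\in Q$. In the notation of~\cite{AH}, the factor of strong peer selection is
\[
\PF(k)=\sup_V\ \min_{Q\subseteq V,\ 1\le|Q|\le k}\ \max_{c\in\mathbb R^2}\ \frac{|\{v\in V: c\text{ captures }v\}|}{|V|}.
\]
Requiring $c\in V$ defines the factor $\PP(k)\le\PF(k)$ of ordinary peer selection.

\head{Strong rectangular nets.}
Rectangles are closed and axis-parallel throughout. With $K$ ranging over rectangles,
\[
\varsigma_k=\sup_V\ \min_{Q\subseteq V,\ |Q|\le k}\ \max_{K\cap Q=\varnothing}\ \frac{|K\cap V|}{|V|}.
\]
We write $a^+=\max(a,0)$.

\section{Strong Rectangular $\varepsilon$-nets}\label{sec:nets}

The \emph{depth} of a point is the least fraction of the input in an axis-parallel half-plane bounded by a line through it. Both of our upper bounds begin with an input point $p$ of maximum depth. This choice gives a good first point for the net. It also certifies that a central box is empty, since a point inside would be deeper.

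\begin{theorem}\label{thm:three}
$\varsigma_3\le 49/100$.
\end{theorem}

\begin{proof}[Proof sketch]
Call a region heavy if it holds more than $49\%$ of the input. A rectangle that misses $p$ lies in one of the four half-planes at $p$. If $p$ is close to a median line, three or four of them can be heavy, but at most one exceeds $51\%$. We then find two more points that take care of all of them.

Otherwise we may assume that only the half-planes east and south of $p$ are heavy. We make two attempts to complete $p$ to a net, each using a point southeast of the median. If both fail, we obtain a southwestern point $q$ and a northeastern point $r$ that confine the remaining heavy rectangles to three regions. These regions share a strip along the north side. We discard $p$, and a count shows that the strip contains a point that handles all three regions. Appendix~\ref{apx} gives the full proof.
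\end{proof}

The same starting point leads to a sharp result for pairs, also proved in Appendix~\ref{apx}.

\begin{theorem}\label{thm:two}
$\varsigma_2=4/7$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
$k$ & Lower bound & Previous upper bound & New upper bound\\
\midrule
$2$ & $4/7$ \cite{AH} & $5/8$ \cite{AAG} & $4/7$\\
$3$ & $6/13$ \cite{AH} & $1/2$ \cite{AH} & $49/100$\\
$4$ & $3/8$ \cite{AH} & $1/2$ \cite{AAG} & $49/100$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\varsigma_k$.}\label{tab}
\end{table}

Table~\ref{tab} compares the old and new bounds. The recursive construction of~\cite[Thm.~5]{AAG} turns Theorem~\ref{thm:two} into a better bound for five points as well.

\begin{corollary}
$\varsigma_5\le3/7$.
\end{corollary}

\begin{proof}
As $\varsigma_1=3/4$, some input point has at most $3/4$ of the input in each of its four open half-planes. Select it, and treat each of the two axis-parallel lines through it as follows. If one open side holds at least $4/7$ of the input, select an optimal pair for that side; the other side holds at most $3/7$. Otherwise select an optimal single point for each side. A rectangle missing all selected points holds at most $\frac34\cdot\frac47=\frac37$ of the input.
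\end{proof}

\section{$\varepsilon$-nets and Peer Selection}\label{sec:peers}

\noindent\textbf{Upper bounds.}
We recall the reduction of de Azevedo and Hennebelle, with a direct proof.

\begin{lemma}[\cite{AH}]\label{lem:reduction}
In the plane under the $\ell_1$ or $\ell_\infty$ norm, $\PF(k)\le\varsigma_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
The map $(z_1,z_2)\mapsto(z_1+z_2,z_1-z_2)$ is an isometry from $\ell_1$ to $\ell_\infty$, so consider $\ell_1$. Let $c$ be a challenger and $q$ a committee member. Up to a symmetry of the axes, $c_1-q_1\ge|c_2-q_2|$. Any voter $v$ with $v_1\le q_1$ then satisfies
\[
\|v-c\|_1=|v_1-q_1|+(c_1-q_1)+|v_2-c_2|\ge\|v-q\|_1 .
\]
So the captured voters lie strictly on one side of an axis-parallel line through $q$. This holds for each $q$, and hence their bounding rectangle misses the committee.
\end{proof}

Theorems~\ref{thm:three} and~\ref{thm:two} now give the following.

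\begin{theorem}\label{thm:peers}
In the plane under the $\ell_1$ or $\ell_\infty$ norm,
\[
\PP(3)\le\PF(3)\le 49/100\qquad\text{and}\qquad\PP(2)\le\PF(2)\le4/7 .
\]
\end{theorem}

\noindent\textbf{Two peers are not enough against a free challenger.}
A challenger cannot capture the contents of every rectangle that misses the committee. A lower bound on $\PF(2)$ therefore needs its own example.

\begin{proposition}\label{prop:lower}
In the plane under the $\ell_1$ or $\ell_\infty$ norm, $\PF(2)\ge6/11$. Hence three is the least $k$ with $\PF(k)\le1/2$.
\end{proposition}

\begin{proof}
Again it suffices to treat $\ell_1$. Put three voters at $(-4,0)$ and one at each of $(-2,\pm1)$; these sites are \emph{near}. Put two voters at each of $(0,\pm20)$ and $(20,0)$; these sites are \emph{far}. Far sites are at distance $40$ from each other and at least $21$ from the near sites.

If all committee members are near, the origin captures the six far voters. If all are far, it captures the five near voters and two far voters. Otherwise there is one member of each kind. Let $c=(-2,0)$, which is at distance $22$ from every far site. If the near member is at $(-4,0)$, then $c$ captures the voters at $(-2,\pm1)$ and at both unoccupied far sites. If it is at $(-2,1)$, then $c$ captures the other four near voters and the voters at an unoccupied site among $(20,0)$ and $(0,-20)$. The case $(-2,-1)$ is symmetric.

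Six voters are captured in every case. All comparisons used are strict, so they persist when the voters are perturbed to distinct points.
\end{proof}

\section{Conclusion}

One half is not the limit for three-point strong rectangular nets, and the two-point threshold is now known exactly. The main remaining question is where $\varsigma_3$ lies in $[6/13,49/100]$. Several of our estimates are wasteful, and we see no reason for the upper end to be the truth. It would also be interesting to know whether the $\ell_1$ geometry makes $\PF(k)$ smaller than $\varsigma_k$ for $k=2$ or $k=3$. Finally, the challengers in Proposition~\ref{prop:lower} are not voters, so that example does not decide whether $\PP(2)\le1/2$.

\appendix

\section{Deferred details for Section~\ref{sec:nets}}\label{apx}

\noindent\textbf{A continuous model.}
To prove $\varsigma_k\le L/M$, we pass to rank space in the standard way. Rank the points of $V$ in each coordinate, breaking ties arbitrarily, and put $\lambda=M/|V|$. For a point with ranks $(i,j)$, spread mass $\lambda$ uniformly over the cell $[(i-1)\lambda,i\lambda]\times[(j-1)\lambda,j\lambda]$. This gives a measure $\mu$ on $[0,M]^2$ whose marginals are both Lebesgue measure. Let $P$ be its support.

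A set is \emph{light} if its mass is at most $L$, and \emph{heavy} otherwise. A set $Q\subseteq P$ \emph{guards} a region if every rectangle in the region that misses $Q$ is light. It is a \emph{net} if it guards the whole square.

It suffices to find a net of size at most $k$. Indeed, replace each of its points by a point of $V$ whose cell contains it. Suppose a rectangle misses these points and holds more than $L/M$ of $V$. The bounding box of the cells of its points is heavy, and its interior is disjoint from the selected cells. Shrinking the box slightly gives a heavy rectangle that misses the net, which is impossible.

For $z\in[0,M]^2$, let $\hW(z),\hE(z),\hS(z),\hN(z)$ be the closed half-planes west, east, south, and north of $z$. Denote their masses by $w(z),e(z),s(z),n(z)$. Thus $z=(w(z),s(z))$ and $w+e=s+n=M$. A rectangle that misses $z$ lies in one of these four half-planes. When computing masses, we ignore null sets such as lines.

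\begin{lemma}[Margins]\label{lem:margin}
Let $G\subseteq P$ be compact with positive mass. Let $a_\hW,a_\hE,a_\hS,a_\hN\ge0$ have sum at most $\mu(G)$. Then some $z\in G$ satisfies $\mu(G\cap D(z))\ge a_D$ for all four directions $D$. In particular, an axis-parallel half-plane of mass at most $4L/3$ is guarded by one point.
\end{lemma}

\begin{proof}
For $0<\rho<1$, the points $z\in G$ with $\mu(G\cap D(z))<\rho a_D$ have mass at most $\rho a_D$. So some point of $G$ lies in none of these four sets. Let $\rho\to1$ and use compactness. For the last assertion, let $G$ be the part of $P$ in the half-plane and take every $a_D=\mu(G)/4$.
\end{proof}

We call $a_D$ the \emph{margin} of $z$ in direction $D$. The sets from which we select points are cut out of $P$ by weak inequalities between continuous functions, so they are compact.

\head{A deepest point.}
Let $p\in P$ maximize $\min(w,e,s,n)$, and let $t$ be the maximum. After reflections, $w(p),n(p)\le M/2$. Define
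\begin{gather*}
x=M-L-t,\qquad H_E=\{w\ge t\},\qquad H_S=\{n\ge t\},\qquad U=H_E\cap H_S,\\
T_N=H_E\cap\{n\le t\},\qquad T_W=H_S\cap\{w\le t\},\qquad A=\mu\{w\le t,\ n\le t\}.
\end{gather*}
The half-planes $H_E\supseteq\hE(p)$ and $H_S\supseteq\hS(p)$ have mass $L+x$. A subset of either one is therefore light as soon as it omits mass $x$. Put
\[
\bar n(z)=\mu(H_E\cap\hN(z)),\qquad \bar s(z)=\mu(H_E\cap\hS(z)),\qquad \bar e(z)=\mu(H_S\cap\hE(z)).
\]
We use four facts repeatedly. The first two hold because the strips $\{w\le t\}$, $\{e\le t\}$, $\{s\le t\}$, $\{n\le t\}$ cover $P$. The other two follow from the definitions.
\begin{enumerate}[label=(F\arabic*)]
\item $0\le A\le4t-M$, $\ \mu(T_N)=\mu(T_W)=t-A$, and $\mu(U)=M-2t+A$.
\item Almost every point of $U$ has $e\le t$ or $s\le t$.
\item Let $H\in\{H_E,H_S\}$. Then $H\cap\hW(z)$ is light if $\bar e(z)\ge x$, and $H\cap\hN(z)$ is light if $\bar s(z)\ge x$. Also, $H_E\cap\hW(z)$ is light if $e(z)\ge x$, and $H_E\cap\hS(z)$ is light if $\bar n(z)\ge x$.
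\item For $0\le y\le\mu(U)$, the sets $U\cap\{\bar e<y\}$ and $U\cap\{\bar s<y\}$ have mass $y$. The same holds with weak inequalities.
\end{enumerate}
The \emph{diagonal reflection}, which exchanges west with north and east with south, interchanges $H_E$ and $H_S$.

\subsection{Two points}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For the upper bound, let $M=7$ and $L=4$, so that $x=3-t$ and $\mu(U)=2x+1+A$. Suppose that no net has size at most two. The half-planes $\hW(p)$ and $\hN(p)$ are light. Thus $x>0$, since otherwise $\{p\}$ is a net.

By (F4), the set $I=P\cap U\cap\{\bar e\ge x,\ \bar s\ge x\}$ has mass at least $1+A$. For $z\in I$, fact (F3) shows that a heavy rectangle missing $p$ and $z$ lies in $\hE(z)$ or $\hS(z)$. So every point of $I$ has $w<3$ or $n<3$. By (F2), almost all of $I$ lies in the two disjoint sets
\[
I_1=I\cap\{w\le3,\ s\le t\},\qquad I_2=I\cap\{n\le3,\ e\le t\}.
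\]
Their masses satisfy $m_1+m_2\ge1+A$. All points of the compact set $I_1$ have $t\le w<3$ and $x\le s\le t$. Hence $m_1<3-t$ and $m_1\le2t-3$, which together give $m_1<1$. The same bounds hold for $m_2$. It follows that both masses are positive.

Let $q$ be a northernmost point of $I_1$ and $r$ a westernmost point of $I_2$. The points of $U\setminus I$ lie south of $q$ or east of $r$, so
\begin{equation}\label{eq:qr}
\mu\bigl(U\cap\hN(q)\cap\hW(r)\bigr)=0,\qquad \bar s(q)\ge x+m_1,\qquad \bar e(r)\ge x+m_2 .
\end{equation}
Put $\Delta=2t-A-4$, so that the complement of $U$ has mass $4+\Delta$. Let
\begin{gather*}
B=\mu(T_N\cap\hE(r)),\qquad C=\mu(T_W\cap\hS(q)),\\
G_N=P\cap T_N\cap\{w\ge3\},\qquad G_W=P\cap T_W\cap\{n\ge3\}.
\end{gather*}
The strip $\{t\le w\le3\}$ has mass $x$ and contains $I_1$. Therefore $\mu(G_N)\ge t-A-(x-m_1)=\Delta+1+m_1$. Likewise, $\mu(G_W)\ge\Delta+1+m_2$.

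For $u\in G_W\cup\{q\}$ and $v\in G_N\cup\{r\}$, the half-planes $\hW(u),\hS(u),\hN(v),\hE(v)$ are light. Thus $\{u,v\}$ is a net provided that
\begin{enumerate}[label=(\roman*)]
\item $w(u)+e(v)\ge3$ and $s(u)+n(v)\ge3$;
\item $\hN(u)\cap\hW(v)$ is light;
\item $\hE(u)\cap\hS(v)$ is light.
\end{enumerate}
We find such a pair in each of three cases.

\emph{Case 1: $B+C\ge\Delta$.} Take $u=q$ and $v=r$. Both sums in (i) are at least $t+x=3$. By~\eqref{eq:qr}, the region in (ii) has mass at most $4+\Delta-B-C\le4$. The region in (iii) lies in $U$. We have $A\le4t-7$ and $A\le m_1+m_2-1\le5-2t$. Combining these with weights $2/3$ and $1/3$ gives $A\le2t-3$, so $\mu(U)\le4$.

In the other cases $B+C<\Delta$, and in particular $t>2$.

\emph{Case 2: $2(m_2+B)\ge t-1$ or $2(m_1+C)\ge t-1$.} By the diagonal reflection, assume the first inequality. Since $x+m_2+B\le e(r)\le t$, we have $t-m_2-B\ge x$. Take $v=r$, and choose $u\in G_W$ with south margin $\Delta-B$ and west margin $t-m_2-B$. These margins sum to at most $\Delta+1+m_2$, so $u$ exists. It lies north of $q$ because $\Delta-B>C$.

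Both sums in (i) are at least $t+x$. The region in (ii) omits $U$, the mass $B$, and the south margin, so it is light. The region in (iii) lies in $H_S$ and omits the west margin, so it is light too.

\emph{Case 3: neither inequality of Case 2 holds.} Since $t-1-m_1-m_2\le t-2-A\le\Delta$, we can write $\Delta=a+b$ with
\[
a\ge\tfrac{t-1}{2}-m_2>B,\qquad b\ge\tfrac{t-1}{2}-m_1>C .
\]
Choose $u\in G_W$ with south margin $b$ and west margin $a+1+m_2$. Choose $v\in G_N$ with east margin $a$ and north margin $b+1+m_1$. Then $u$ is north of $q$ and $v$ is west of $r$. By~\eqref{eq:qr},
\[
w(u)+e(v)\ge(a+1+m_2)+(x+m_2+a)\ge x+t=3,
\]
and symmetrically $s(u)+n(v)\ge3$. The region in (ii) omits $U$ and further mass $a+b=\Delta$. The region in (iii) omits the west margin of $u$ and the north margin of $v$, whose total is $\Delta+2+m_1+m_2\ge2t-1>3$. Both regions are light. This contradiction proves $\varsigma_2\le4/7$.

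For the lower bound we use the set $\{(i,\pi_i)\}$ of~\cite{AH}, where
\[
\pi=(7,8,9\mid12,13,14\mid1,2,3\mid11,10\mid4,5,6).
\]
It was verified there by enumeration, and here is a direct check. The fourth block together with any two other blocks is a set of eight points cut out by a rectangle. So a pair that meets all rectangles with eight points must use the fourth block. By the symmetry exchanging the coordinates, we may assume that it contains $(10,11)$. In coordinates $(i,j)$, each of the rectangles $\{i\le8\}$, $\{j\le8\}$, $\{3\le j\le10\}$, and $\{i\ge3,\ j\le10\}$ holds eight points and misses $(10,11)$. No input point lies in all four. Hence $\varsigma_2\ge8/14$.
\end{proof}

\subsection{Three points}

From now on,
\[
M=100,\qquad L=49,\qquad t\ge25,\qquad x=51-t,\qquad \theta=t-x=2t-51\ge-1 .
\]
We first treat the cases in which $p$ is near a median line.

\begin{lemma}[Near both medians]\label{lem:center}
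If $w(p),n(p)\ge49$, there is a net of size at most three.
\end{lemma}

\begin{proof}
Every half-plane at $p$ has mass between $49$ and $51$. If a quadrant at $p$ has mass below $8$, both of its neighbors have mass above $41$. So there are two opposite quadrants of mass at least $8$. In each, choose a point with all four margins equal to $2$. This point guards the two half-planes at $p$ that contain its quadrant. The two points and $p$ form a net.
\end{proof}

\begin{lemma}[Near one median]\label{lem:band}
If exactly one of $w(p),n(p)$ is at least $49$, there is a net of size at most three.
\end{lemma}

\begin{proof}
By the diagonal reflection, assume $w(p)=t<49$ and $n(p),s(p)\in[49,51]$. These hypotheses treat north and south alike. We must guard $H_E$, $\hN(p)$, and $\hS(p)$ with two points.

For $D\in\{\hN,\hS\}$, let $P_D$ consist of the points $z\in P\cap H_E\cap D(p)$ for which $D(p)\cap\hN(z)$, $D(p)\cap\hS(z)$, and $D(p)\cap\hW(z)$ are light. Each of these three conditions excludes mass at most $\mu(D(p))-49$. Hence $P_\hN\cup P_\hS$ covers $H_E$ except for mass at most $6$. A heavy rectangle in $D(p)$ that misses a point of $P_D$ lies east of that point, and so lies in $H_E$. It therefore suffices to guard $H_E$ with one point of $P_\hN$ and one point of $P_\hS$. It also suffices to guard $H_E$ with a single point of either set, since Lemma~\ref{lem:margin} then supplies a guard for the remaining half-plane.

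Let $a_D,b_D\ge0$ be the solutions of
\[
\mu\bigl(P_D\cap\{w\ge t+a_D,\ e\ge x\}\bigr)=a_D,\qquad
\mu\bigl(P_D\cap\{w\ge51,\ e\ge b_D\}\bigr)=b_D .
\]
They exist because the left sides are continuous and nonincreasing. The strip $J=\{w\ge t,\ e\ge x\}$ has mass $49$. Remove its westernmost part of width $\max_Da_D$. What remains has mass at most $a_\hN+a_\hS+6$. Arguing in the same way with the strip $\{w\ge51\}$, we get
\begin{equation}\label{eq:ab}
2\max_Da_D+\min_Da_D\ge43,\qquad 2\max_Db_D+\min_Db_D\ge43 .
\end{equation}
By the maximality of $t$, almost every point of $J\cap\hS(p)$ has $s\le t$ or $x\le e\le t$. Thus $\mu(J\cap\hS(p))\le t+\theta^+$. Since $3t-\theta^+\ge75$,
\[
2a_\hN\ge\mu(J\cap P_\hN)\ge43-t-\theta^+\ge118-4t=2(2x-43).
\]
The same bound holds for $a_\hS$.

We claim that $a_\hN+b_\hS\ge x$ or $a_\hS+b_\hN\ge x$. To see this, assume by symmetry that $b_\hS\ge b_\hN$. If $a_\hN\ge a_\hS$, then~\eqref{eq:ab} gives $a_\hN+b_\hS\ge86/3>x$. Otherwise,
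\[
2(a_\hN+b_\hS)+(a_\hS+b_\hN)=(2b_\hS+b_\hN)+\tfrac12(2a_\hS+a_\hN)+\tfrac32a_\hN\ge\tfrac32\cdot43+\tfrac32(2x-43)=3x .
\]

By the claim and symmetry, we may write $x=a+b$ with $0\le a\le a_\hN$ and $0\le b\le b_\hS$. Set
\[
G=P_\hN\cap\{w\ge t+a,\ e\ge x\},\qquad G'=P_\hS\cap\{w\ge51,\ e\ge b\},
\]
so that $\mu(G)\ge a$ and $\mu(G')\ge b$. If $a>0$, select a southernmost point of $G$. A heavy rectangle in $H_E$ that misses it lies east or south of it, and so omits $\{t\le w\le t+a\}$ or $G$. If $b>0$, select a northernmost point of $G'$. A heavy rectangle that misses it lies west or north of it, and so omits $\{e\le b\}$ or $G'$. As $a,b\le x$, each of the first two sets is disjoint from each of the last two. The rectangle would thus omit mass $a+b=x$ of $H_E$, which is impossible. So the one or two selected points guard $H_E$.
\end{proof}

\head{The remaining case.}
Until the end of the proof we assume that $w(p),n(p)<49$ and, for a contradiction, that \emph{no net has size at most three}.

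Every heavy rectangle that misses $p$ lies in $H_E$ or $H_S$. One of these half-planes cannot be guarded by a single point, and by the diagonal reflection we may assume that it is $H_E$. Lemma~\ref{lem:margin} gives $100-t>196/3$, that is, $t<104/3$ and $x>49/3$. By (F3),
\begin{equation}\label{eq:core}
\text{no point of $P$ has } w\ge51,\ e\ge x,\ \bar n\ge x,\text{ and }\bar s\ge x .
\end{equation}
Define the following subsets of $P$:
\begin{align*}
X&=U\cap\{\bar e\ge x,\ s\le49\}, & X_0&=X\cap\{\bar s\ge x\},\\
R&=\{w\ge51,\ \bar s\ge x,\ \bar n\ge x\}, & Y&=\{w\ge51,\ \bar s\ge x,\ \bar n\ge t+2\},\\
Z&=U\cap\{w\le51,\ \bar e\le x,\ \bar s\ge x\}, & Z'&=U\cap\{w\ge51,\ s\ge49,\ \bar e\ge x,\ \bar s\le x\},\\
\Lambda&=T_N\cap\{w\le51,\ \bar n\ge x\}.
\end{align*}
Note that $Y\subseteq R\cap U$. The final net will have one point in $X$, one in $Y\cup Z'$, and one in $T_N$. Put
\[
m=\mu(X_0),\qquad \nu=\mu(Z),\qquad \alpha=\min(A,\theta^+).
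\]

\begin{lemma}[Mass estimates]\label{lem:mass}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every $z\in X_0$ has $w(z)<104/3$, and $w(z)+e(r)<51$ for all $r\in R$. Moreover, $m\le\min(\theta^+,\,104/3-t)$.
\item If $\nu>0$, then $\mu(T_N\cap\{w\ge51\})\ge t-2+\nu$ and $\mu(T_N\cap\{w\le51\})\le2-A-\nu$. In particular, $\nu\le2$.
\item $\mu(Z')\le2$, $\ \mu(X)\ge x-2+\alpha-\mu(Z')$, and $\mu(Y)\ge x-4-m-\nu$.
\item $\mu(\Lambda)\ge\theta-2-\nu$.
\item If $\nu>0$, then $\theta\le4$. If $\theta>2$, then $A\le2$. Hence $\alpha\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (F3), a heavy rectangle missing $p$ and $z$ lies in $\hE(z)$. So no single point guards $\hE(z)$, and Lemma~\ref{lem:margin} gives $w(z)<104/3$. If $w(z)+e(r)\ge51$, then $r$ would guard $\hE(z)$ by (F3). For the bound on $m$, note that almost all points of $X_0$ satisfy both $t\le w<104/3$ and, by (F2), $x\le s\le t$.

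(b) As $Z$ is nonempty, every point of $U$ with $w\ge51$ has $\bar e\le x$. By (F4), these points have mass at most $x-\nu$. The rest of $\{w\ge51\}$ lies in $T_N$ and has mass at least $49-x+\nu=t-2+\nu$. Now use $\mu(T_N)=t-A$.

(c) Points of $Z'$ have $49\le s\le\bar s+t\le51$, so $\mu(Z')\le2$.

The set $U\cap\{\bar e\ge x\}$ has mass $x-2+A$. By (F2), almost all of its points outside $X$ have $x\le e\le t$. If $\theta\le0$, these form a null set. If $\theta>0$, then by~\eqref{eq:core} they lie in $Z'$ or in $U\cap\{\bar n<x\}$. The latter set has mass $(x-t+A)^+=A-\alpha$. This proves the bound on $\mu(X)$.

By (F2), almost every point of $U$ with $w\le51$ and $\bar s\ge x$ has $s\le t$, and so lies in $X_0\cup Z$. Hence the strip $H_E\cap\{\bar s\ge x,\ \bar n\ge t+2\}$ is covered by $Y$, $X_0$, and $Z$. Its mass is $47-t=x-4$.

(d) We first show that $\mu(R)+m\le x$. If $R$ is empty, this follows from (a). If $X_0$ is empty, it follows from~\eqref{eq:core}. Otherwise apply (a) to an easternmost $z\in X_0$ and a westernmost $r\in R$, for which $w(z)\ge t+m$ and $e(r)\ge\mu(R)$.

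The strip $H_E\cap\{\bar s\ge x,\ \bar n\ge x\}$ has mass $49-x=t-2$. It is covered by $R$, $X_0$, $Z$, and $\Lambda$. So $\mu(\Lambda)\ge t-2-x-\nu$.

(e) If $\nu>0$, then (b) gives $A\le2$, and (b) and (d) give $\theta-2-\nu\le2-A-\nu$. If $\nu=0$ and $\theta>2$, then $0<\theta-2\le\mu(\Lambda)\le(t-A-x)^+=(\theta-A)^+$, so $A\le2$.
\end{proof}

The next two lemmas contain the two attempts to complete $p$ to a net.

\begin{lemma}[The southwestern point]\label{lem:q}
Let $q$ be a northernmost point of $X$. Then $w(q)<49$, and $\hN(q)\cap\{w\le51\}$ is light.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mass}(c), $\mu(X)\ge x-4$. So the set $X\cap\{\bar s\ge x-6\}$ has mass at least $2$, contains $q$, and lies in $\hS(q)$. Both assertions follow once we show that all of its points have $w<49$.

Suppose that $z$ belongs to this set and $w(z)\ge49$. By Lemma~\ref{lem:mass}(a), $z\notin X_0$. Hence $\bar s(z)<x$ and $Y\subseteq\hN(z)$. Lemma~\ref{lem:mass} also gives $x-m\ge49/3$ and $\nu\le2$, so $\mu(Y)>10$. Choose $y\in Y$ with north margin $4$ and east margin $6$.

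Let $K$ be a heavy rectangle missing $p,z,y$, and let $H\in\{H_E,H_S\}$ contain it. Since $z\in X$, the rectangle is neither west nor south of $z$. So it lies in $H\cap\hN(z)$, which has mass at most $55$, or in $\hE(z)$, which has mass at most $51$. In the second case $w(z)<51$, because $K$ is heavy. In both cases the region contains $Y$, so the east margin rules out $K\subseteq\hW(y)$.

The regions $\hE(y)$ and $H\cap\hN(y)$ are light, which leaves $K\subseteq\hS(y)$. But $\hE(z)\cap\hS(y)$ is light by (F3). The strip $\hN(z)\cap\hS(y)$ is light because $s(z)+n(y)\ge(x-6)+(t+2+4)=51$. Thus $K$ does not exist and $\{p,z,y\}$ is a net, a contradiction.
\end{proof}

Fix this point $q$, and put $h=\theta+6+\nu-\alpha$. Then $51-h=2x-6-\nu+\alpha$. Since $\alpha\le2$, with $\alpha=0$ when $\theta<0$, we also have
\begin{equation}\label{eq:h}
h\ge4+\theta^++\nu\ge4+m+\nu .
\end{equation}

\begin{lemma}[The northeastern point]\label{lem:r}
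There is a point $r\in P\cap U$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $w(r)\ge51$, $\ \bar n(r)\ge x$, and $s(q)+n(r)\ge51$;
\item $\bar e(r)\ge x-h$ and $\mu\bigl(U\cap(\hS(q)\cup\hE(r))\bigr)\ge51-h$;
\item $\mu\bigl(T_N\cap\{w<51-e(r)\}\bigr)\le4+\nu$;
\item $s(r)\ge49$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Z'$ is nonempty, take any $r\in Z'$. Then $\bar n(r)=49+x-\bar s(r)\ge49$ and $s(q)\ge x-4>2$, which gives (i). The sets $X\subseteq\hS(q)$ and $U\cap\{\bar e<x\}\subseteq\hE(r)$ are disjoint and have total mass at least $2x-4\ge51-h$. Together with $\bar e(r)\ge x$, this gives (ii). The set in (iii) is empty, and (iv) holds by definition.

Now let $Z'$ be empty, so that $\mu(X)\ge x-2+\alpha$. Take a westernmost point $r$ of $Y$, and put $b=4+m+\nu$. Then $e(r)\ge\bar e(r)\ge\mu(Y)\ge x-b$. Part (i) follows from $s(q)\ge x-2$ and $n(r)\ge t+2$. The first half of (ii) follows from~\eqref{eq:h}.

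By Lemma~\ref{lem:mass}(a), the sets $X$ and $Y$ are disjoint. If $m=0$, their total mass is at least $2x-6-\nu+\alpha$. If $m>0$, use instead the disjoint sets $U\cap\{\bar s<x\}$, $X_0$, and $Y$. The first two lie in $\hS(q)$, and the total mass is at least $2x-4-\nu\ge51-h$. This proves (ii).

The strip $\{t\le w<51-e(r)\}$ has mass at most $b$. By Lemma~\ref{lem:mass}(a) it contains $X_0$, which is disjoint from $T_N$. This proves (iii).

For (iv), we first check that $2b\le x-2$, that is, $10+2m+2\nu\le x$. If $\nu>0$, then $\theta\le4$, so $m\le4$ and $x\ge23.5$, while the left side is at most $22$. If $\nu=m=0$, the inequality is clear. If $\nu=0$ and $m>0$, then Lemma~\ref{lem:mass}(a) gives
\[
2m\le\tfrac13(2t-51)+\tfrac53\bigl(\tfrac{104}{3}-t\bigr)=\tfrac{367}{9}-t<41-t=x-10 .
\]
So there is a point $z\in X$ with west and south margins $b$.

Suppose that $s(r)<49$. Since $r\notin X$, we have $\bar e(r)<x$, and hence $X\subseteq\hW(r)$. A heavy rectangle missing $p$ and $r$ lies in $H\cap\hW(r)$ for some $H\in\{H_E,H_S\}$. This region contains $X$ and has mass at most $49+b$. Its parts west and south of $z$ are light because $z\in X$. Its parts east and north of $z$ are light because of the margins. So $\{p,r,z\}$ is a net, a contradiction.
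\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:three}}]
By Lemmas~\ref{lem:center} and~\ref{lem:band}, it is enough to reach a contradiction in the remaining case. We do so by completing $\{q,r\}$ to a net.

The half-planes $\hW(q)$, $\hS(q)$, and $\hE(r)$ are light. So are $\hE(q)\cap\hS(r)$ and $\hN(q)\cap\hS(r)$, by Lemma~\ref{lem:r}(i) and (F3). Every heavy rectangle missing $q$ and $r$ therefore lies in one of
\[
F_1=\hN(r),\qquad F_2=H_E\cap\hW(r),\qquad F_3=\hN(q)\cap\hW(r).
\]
Each set $F_i\cup T_N$ has mass at most $49+h$. For $i=1$, this holds because $T_N\subseteq F_1$ and $\mu(F_1)\le51$. For $i=2,3$, it follows from the two halves of Lemma~\ref{lem:r}(ii).

We claim that a point $z\in P\cap T_N$ guards all three regions if it satisfies the following conditions.
\begin{itemize}
\item[(S)] $\bar n(z)\ge h$.
\item[(W)] $\mu(T_N\cap\hE(z))\ge h$, or $w(z)\le51$.
\item[(E)] $w(z)\ge51$, or both $w(z)\ge51-e(r)$ and $\mu(T_N\cap\hW(z))\ge2$.
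\end{itemize}
Indeed, $\hN(z)$ has mass at most $t$ and is light. Since $\bar n(z)=\mu(T_N\cap\hN(z))$, condition (S) makes each $F_i\cap\hS(z)$ light. The first option in (W) makes each $F_i\cap\hW(z)$ light in the same way. Under the second option, $F_2\cap\hW(z)$ has mass at most $x$, and Lemma~\ref{lem:q} applies to $F_1,F_3\subseteq\hN(q)$. The first option in (E) makes $\hE(z)$ light. The second makes both $\hE(z)\cap\hW(r)$ and $\hE(z)\cap F_1$ light. This proves the claim, and it remains to find $z$.

Suppose first that $\nu>0$. By Lemma~\ref{lem:mass}(b) and (e),
\[
2h\le20+2\nu\le22+\nu\le t-2+\nu\le\mu(T_N\cap\{w\ge51\}).
\]
A point of $P\cap T_N\cap\{w\ge51\}$ with north and east margins $h$ satisfies all three conditions.

Now let $\nu=0$, and let $G$ be the set of points of $P\cap T_N$ that satisfy the second option in (E). Each of its two inequalities removes the part of $T_N$ west of some vertical line. These parts are nested, and by Lemma~\ref{lem:r}(iii) neither has mass above $4$. Hence $\mu(T_N\setminus G)\le4$ and
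\[
\mu(G)\ge t-A-4=\tfrac{43+\theta}{2}-A .
\]
If $\theta\le2$, then (F1) gives $A\le2\theta+2$, so $\mu(G)\ge(39-3\theta)/2\ge2\theta+12\ge2h$. If $2<\theta\le6$, then $\alpha=A$ by Lemma~\ref{lem:mass}(e), so $\mu(G)-2h\ge(19-3\theta)/2+A>0$. In both cases a point of $G$ with north and east margins $h$ satisfies all three conditions.

Finally, let $\theta>6$. By Lemma~\ref{lem:mass}(d) and $h\le\theta+6$,
\[
\mu\bigl(\Lambda\cap\{\bar n\ge h\}\bigr)\ge\theta-2-(h-x)^+\ge\min(\theta-2,\ x-8)>4 .
\]
So this set contains a point of $G$. That point satisfies (S) and the second options in (W) and (E).

In every case $\{q,r,z\}$ is a net. This contradiction shows that $\varsigma_3\le49/100$.
\end{proof}

\end{document}
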